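# DESIGN-AUDIT: WHERE TO AUDIT IN ONLINE HUMAN–AI DELEGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An organization that pays to audit an AI must choose which tasks to audit. A natural rule, built into DELEGATE-UCB, skips tasks on which a human is already known to be better. We ask what such placement rules cost when everything else is done optimally. For continuously distributed tasks with an intercept feature, we determine the exact leading constant of the $\sqrt T$ local minimax regret under four rules: audit anywhere, only on machine routes, only where the machine is competitive, and only at the delegation frontier. The price of frontier auditing has a bound that depends on neither the dimension nor the number of humans. If the machine's and the humans' regions each contain a copy of the task space scaled by $\rho$, regret grows by a factor of at most $1/\rho+\sqrt2$. For one human and an affine base score, the worst-case factor is exactly $1/\rho$. In dimension $d$ it is at most $\sqrt d$, which is asymptotically sharp. Human-route audits can therefore be worth a factor of order $\sqrt d$, but gating them by confidence overlap removes all of their first-order value. Without an intercept, this gate can raise regret from $O(\sqrt T)$ to $T^{2/3-\epsilon}$.

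## 1 INTRODUCTION

When tasks are divided between people and a pretrained machine, most routing errors occur near the *delegation frontier*, where the machine and the best human are equally good. It is tempting to spend the audit budget there too. Yet the tasks on which an estimate is used need not be the tasks from which it is best learned.

Consider a machine that wins only on routine tickets. Its position on the frontier depends on small differences between such tickets. Unusual tickets, which plainly belong to a human, may show the same features in exaggerated form. Auditing the machine on them can then locate the frontier more precisely than auditing the frontier itself.

Anonymous (2026) introduced a model in which such audits are possible: the machine can be assessed for a fee while a human performs the task. Their algorithm, DELEGATE-UCB, buys a human-route audit only when the two confidence intervals overlap. They prove $\widetilde O(T^{2/3})$ regret, and improve it under a uniform margin that continuous workloads typically lack. Their bounds are identical for every admissible placement rule, and their example in favor of human-route audits compares particular algorithms on one ordered sequence. This leaves a basic question: *how much regret is caused by the placement rule itself?*

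**Contributions.** *Exact regret.* We characterize the optimal $\sqrt T$ constant for four placement rules (Corollary 1). The lower bound covers all routers and estimators. Our policy, DESIGN-AUDIT, comes arbitrarily close to the unrestricted constant without knowing the parameters or the task distribution.

*The price of placement.* We bound the ratios of these constants for any number of humans and any smooth base score (Theorem 4). For one human and an affine base score we find the exact worst case (Theorem 5 and Corollary 2). Human-route audits are worth a large factor only if the dimension is high, the machine's region is narrow, and audits are cheap relative to misrouting.

*The overlap gate.* No overlap-gated policy has a better constant than can be approached with no human-route audits at all. Without an intercept feature, the gate can also worsen the exponent of $T$ (Theorem 2).

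### 1.1 RELATED WORK

**Costly feedback.** Tucker et al. (2023) and Anonymous (2026) obtain $T^{2/3}$ worst-case rates with paid observations. Selective sampling queries labels when the current decision is uncertain (Dekel et al., 2012; Sekhari et al., 2023), and Mussmann & Liang (2018) compare uncertainty sampling with random sampling asymptotically. The order $\sqrt T$ in our setting follows easily from a margin condition like that of Goldenshluger & Zeevi (2013). Our subject is the optimal constant and its dependence on placement.

**Indirect information.** Sampling options known to be inferior can help in linear bandits (Lattimore & Szepesvári, 2017; Tirinzoni et al., 2020) and across contexts (Kirschner et al., 2020; Hao et al., 2022). Closest to our question, design-based methods can outperform sampling among the contested options (Fiez et al., 2019; Katz-Samuels et al., 2021; see also Camilleri et al., 2021). These works show that a gap can exist. We know of no earlier dimension-free upper bound on the gap, or exact worst-case value for it.

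**Optimal design.** Our duality lemma is the Elfving–Studden theorem (Elfving, 1952; Studden, 1971) with prices. Following a pilot by an estimated design is standard (Chaudhuri et al., 2015). Surface integrals as Hessians appear in Kim & Pollard (1990), and our lower bound uses the van Trees argument (Gill & Levit, 1995). Reducing an extension from a hyperplane to intersecting balls is classical (Grünbaum, 1960). We prove the versions we use.

## 2 PROBLEM FORMULATION

Tasks $z_1,\dots,z_T$ are i.i.d. with a continuous, strictly positive density $p$ on a convex body $K\subset\mathbb R^m$. The context is $x(z)=(1,z)\in\mathbb R^d$, where $d=m+1$. Rescaling it into the unit ball changes none of the results. The machine $0$ and humans $j=1,\dots,H$ have mean utilities
$$\mu_0(z)=b_0(z)+x(z)^\top w-c_0,\qquad \mu_j(z)=x(z)^\top\theta_j-c_j .$$
The observed base score $b_0$ is $C^1$ on a neighborhood of $K$, the costs are known, and $\vartheta=(w,\theta_1,\dots,\theta_H)$ is unknown.

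After seeing $z_t$, the policy chooses a handler $j_t$ and an audit decision $q_t\in\{0,1\}$. A human route reveals $x_t^\top\theta_{j_t}+\eta_t$. An audit costs $c_R>0$ and reveals $x_t^\top w+\xi_t$ on either route. All noises are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known.

**The frontier.** Let $g=\max_{j\ge1}\mu_j-\mu_0$ be the human advantage and $F=\{z\in K:g(z)=0\}$ the frontier. Write $\Delta_H=\max_K g$ and $\Delta_M=\max_K(-g)$. We impose the following condition everywhere except in Theorem 2.

**Assumption 1 (Regularity).**

1. Each handler is uniquely optimal somewhere in $K$.
2. For $i\ne j$, $\nabla(\mu_i-\mu_j)\neq0$ at every point of $K$ where $\mu_i=\mu_j$.
3. For surface measure $\mathcal H^{m-1}$, almost every point of $F$ is interior to $K$ and has a unique best human.

Define
$$\Gamma=\int_F x(z)x(z)^\top\frac{p(z)}{\|\nabla g(z)\|}\,d\mathcal H^{m-1}(z),\qquad G=\Gamma^{1/2},\qquad \gamma=\Gamma_{11}.$$
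Since $F$ separates two open subsets of $K$, we have $\gamma>0$. A small error $e$ in $w$ costs about $\frac12e^\top\Gamma e$ per round.

**Benchmark and regret.** Total regret is $R_{\rm route}+c_R\sum_tq_t$, where $R_{\rm route}=\sum_t[\max_j\mu_j(z_t)-\mu_{j_t}(z_t)]$ is evaluated at the true parameter. Policies may depend on $T$. To exclude those that simply guess $\vartheta$, let $\mathrm{Reg}_\pi(T)$ be the supremum of expected total regret over
$$\Theta_T=\{\vartheta':\|\vartheta'-\vartheta\|\le T^{-1/5}\}.$$
The symbols $g,F,\Gamma$ always refer to $\vartheta$, and primes mark quantities under $\vartheta'$. Asymptotics are as $T\to\infty$ with the instance fixed.

**Placement rules.** A policy *avoids* a set of tasks if its expected number of audits there is $o(\sqrt T)$, uniformly over $\Theta_T$. We study four classes, each with an effective audit price.

| Class $\star$ | Restriction | Price $\kappa_\star(z)$ |
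|---|---|---|
| any | none | $c_R$ |
| route | audits only when $j_t=0$ | $c_R+[g(z)]_+$ |
| side | avoids $\{g>\epsilon\}$ for every $\epsilon>0$ | $c_R$ if $g(z)\le0$, else $\infty$ |
| front | avoids $\{\lvert g\rvert>\epsilon\}$ for every $\epsilon>0$ | $c_R$ if $g(z)=0$, else $\infty$ |

Let $C_\star$ be the infimum of $\liminf_T\mathrm{Reg}_\pi(T)/\sqrt T$ over class $\star$. The *price of the rule* is $\Lambda_\star=C_\star/C_{\rm any}$. In particular, $\Lambda_{\rm route}$ measures the value of human-route audits.

## 3 PLACEMENT LIMITS REGRET

For a price function $\kappa$, define
$$\Psi(\kappa)=\sup\big\{\operatorname{tr}(AG):A\in\mathbb R^{d\times d},\ \|Ax(z)\|^2\le\kappa(z)\text{ for all }z\in K\big\}.\tag{1}$$
We call such matrices $A$ *feasible* for $\kappa$, and write $\Psi_\star=\Psi(\kappa_\star)$.

**Theorem 1 (Placement lower bound).** *Every policy in class $\star$ satisfies*
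$$\liminf_{T\to\infty}\mathrm{Reg}_\pi(T)/\sqrt T\ \ge\ \sqrt2\,\sigma\,\Psi_\star .$$

A feasible $A$ limits the information that any permitted audit supplies per unit of expenditure. Appendix B.2 balances this limit against the loss at the frontier.

To apply the theorem to existing algorithms, let $[L_{j,t},U_{j,t}]$ be ridge confidence intervals for $\mu_j(z_t)$ (Abbasi-Yadkori et al., 2011). We use only two of their properties:

- Their half-widths satisfy $s_{j,t}\le\beta_T\|x_t\|_{V_{j,t}^{-1}}$ with $\beta_T=O(\sqrt{\log T})$. Here $V_{j,t}$ is $\lambda I$ plus the sum of $x_sx_s^\top$ over earlier assessments of handler $j$, for a fixed $\lambda>0$.
- Under each parameter considered, all intervals cover with probability at least $1-1/T$.

Let $h_t$ be the human with the largest upper bound.

**Definition 1 (Overlap gate).** A policy is *overlap-gated* if on every audited round either $j_t=0$ and $U_{0,t}\ge U_{h_t,t}$, or $j_t=h_t$ and $U_{0,t}\ge L_{h_t,t}$. Unaudited rounds are unrestricted.

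The rules DELEGATE-UCB, SYMMETRIC-OVERLAP and MACHINE-ONLY of Anonymous (2026) are overlap-gated for every audit threshold. Their UNCERTAINTY-ONLY baseline is not.

**Proposition 1 (Gated audits).** *Every overlap-gated policy belongs to the class* side.

With an intercept, placement affects the leading constant. Without one, frontier tasks can carry arbitrarily little information, and the gate can affect the exponent.

**Theorem 2 (Loss in the exponent).** *Fix an integer $k\ge1$. Let $d=H=1$, let $z$ be uniform on $[0,1]$, and set $x=z^k$, $b_0=-z^{k+1}$ and $c_0=c_1=0$. Over the parameters $|w|,|\theta_1|\le1$, some policy has worst-case expected regret $O(\sqrt T)$. Every overlap-gated policy has worst-case expected regret*
$$\Omega\Big(T^{\frac{2k+2}{3k+4}}\big/(\log T)^{\frac{k+2}{2}}\Big).$$

The exponent is $4/7$ for $k=1$ and tends to $2/3$ as $k$ grows. The construction borrows from Proposition 2 of Anonymous (2026) the idea that large contexts are more informative. Here those contexts keep arriving, but the gate discards them.

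## 4 DESIGN-AUDIT: ROUTING AND DESIGNED AUDITS

For a finitely supported measure $\omega\ge0$ on $K$, let $M(\omega)=\int xx^\top d\omega$. Buying audits according to $\sqrt T\,\omega$ costs about $\sqrt T J(\omega)$ in routing loss and fees, where
$$J(\omega)=\frac{\sigma^2}{2}\operatorname{tr}\big(\Gamma M(\omega)^{-1}\big)+\int\kappa\,d\omega ,\tag{2}$$
and $J=\infty$ if $M(\omega)$ is singular. DESIGN-AUDIT estimates this convex objective, minimizes it, and waits for tasks near the chosen points.

**Algorithm 1: DESIGN-AUDIT**

*Require:* a continuous price map $\phi:\mathbb R\to[c_R,\infty)$ and an accuracy $\varepsilon>0$. Set $n=\lceil T^{2/5}\rceil$, $N=\lceil T^{3/4}\rceil$ and $s_T=T^{-1/10}$.

1. **Pilot.** Give each handler $n$ consecutive tasks, auditing those of the machine. Compute the least-squares estimate $\tilde\vartheta$, its advantage function $\tilde g$, and
$$\tilde\Gamma=\frac1{2ns_T}\sum_{i\le n}x_ix_i^\top\mathbf 1\{|\tilde g(z_i)|\le s_T\}.$$
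2. **Design.** Let $\tilde J$ be (2) with $\tilde\Gamma$ and $\phi\circ\tilde g$ in place of $\Gamma$ and $\kappa$. Minimize it to within $1/T$ over measures $\omega$ on $\{z_1,\dots,z_n\}$. Form a list with $\lceil\sqrt T(\omega_i+\varepsilon/n)\rceil$ copies of each $z_i$.
3. **Audit.** Route greedily under $\tilde\vartheta$ for $N$ rounds. Whenever $z_t$ is within $1/\log T$ of the first entry of the list, audit and delete that entry.
4. **Assess humans.** Route greedily under $\tilde\vartheta$ for $N$ more rounds, without audits.
5. **Commit.** Estimate $w$ from step 3 and each $\theta_j$ from step 4 by least squares. Route greedily from then on, without audits.

If a required matrix is singular, the policy acts arbitrarily.

### 4.1 THEORETICAL ANALYSES

**Theorem 3 (Designed audits).** *With $\kappa=\phi\circ g$,* DESIGN-AUDIT *satisfies*
$$\limsup_{T\to\infty}\ \sup_{\Theta_T}\ \frac1{\sqrt T}\,\mathbb E\Big[R_{\rm route}+\sum_tq_t\kappa(z_t)\Big]\le\sqrt2\,\sigma\,\Psi(\kappa)+\varepsilon\max_K\kappa .$$

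Taking $\phi\equiv c_R$ gives one policy that is within $\varepsilon c_R$ of the optimal constant on every regular instance. Other price maps handle the restricted classes.

**Corollary 1 (Exact constants).** *For all four classes, $C_\star=\sqrt2\,\sigma\,\Psi_\star$. Consequently*
$$1\le\Lambda_{\rm route}\le\Lambda_{\rm side}\le\Lambda_{\rm front}.$$

By Proposition 1, the constant of an overlap-gated policy is at least $C_{\rm side}\ge C_{\rm route}$. Any first-order benefit of human-route audits thus comes from tasks on which the human is clearly better.

### 4.2 THE PRICE OF A PLACEMENT RULE

Let $\rho_M$ be the largest $r\in(0,1]$ such that $\{g\le0\}$ contains $rK+(1-r)v$ for some $v\in K$. Define $\rho_H$ in the same way for $\{g\ge0\}$, and put $\rho=\min\{\rho_M,\rho_H\}$.

**Theorem 4 (Dimension-free price).** *On every regular instance,*
$$\Lambda_{\rm front}\le\min\Big\{\sqrt d,\ \frac1\rho+\sqrt2\Big\},\qquad \Lambda_{\rm side}\le\frac1{\rho_M}+1,\qquad \Lambda_{\rm route}\le\sqrt{1+\Delta_H/c_R}.$$

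To see why, slide a scaled copy of $K$ from the machine's region into the humans'. Each of its points crosses the frontier. The frontier therefore contains a scaled copy of every task, up to an error in two fixed directions, and two directions are cheap to learn.

For a flat frontier, a different argument removes the additive term.

**Theorem 5 (Flat frontiers).** *If $H=1$ and $b_0$ is affine, then*
$$\Lambda_{\rm front}\le\frac1\rho=\frac{\Delta_M+\Delta_H}{\min\{\Delta_M,\Delta_H\}}.$$

## 5 TWO WORKLOADS

Both workloads have $H=1$, $b_0=0$ and $d\ge3$. Write $z=(y,t)\in\mathbb R^{d-2}\times\mathbb R$ and $\chi=(d-2)/\sqrt d$.

### 5.1 A MACHINE FOR ROUTINE TASKS

Let $K=\{\|y\|\le t\le1\}$ and $g=(\Delta_M+\Delta_H)t-\Delta_M$, so that $\rho_M=\Delta_M/(\Delta_M+\Delta_H)$. Harder tasks vary more, and the machine wins on the easy ones. The density may be any positive continuous function of $t$, so the machine's share of the workload is arbitrary.

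**Proposition 2 (Cone).** *On this workload,*
$$\Lambda_{\rm side}=\Lambda_{\rm front}\ge\frac{\sqrt{1+\chi^2}}{1+\rho_M\chi},\qquad \Lambda_{\rm route}\ge\frac{\rho_M\chi}{1+\rho_M\chi}\min\Big\{\frac1{\rho_M},\sqrt{1+\frac{\Delta_H}{c_R}}\Big\}.$$

**Corollary 2 (Worst-case prices).**

1. *Over one-human instances of all dimensions with affine $b_0$ and given $\Delta_M,\Delta_H$, the supremum of $\Lambda_{\rm front}$ is exactly $1/\rho$. If $\Delta_M\le\Delta_H$, the same holds for $\Lambda_{\rm side}$, and*
$$\sup\Lambda_{\rm route}=\min\big\{1+\Delta_H/\Delta_M,\ \sqrt{1+\Delta_H/c_R}\big\}.$$
2. *In dimension $d\ge3$, the suprema of $\Lambda_{\rm side}$ and $\Lambda_{\rm front}$ lie in $[\sqrt{d-3},\sqrt d]$.*
3. *Fix $r\in(0,1)$ and $\Delta>0$. Over instances of dimension $d$ with $\rho_M\ge r$ and $\Delta_H\le\Delta$, the supremum of $\Lambda_{\rm route}$ is within universal constant factors of $\min\{\sqrt d,\,1/r,\,\sqrt{1+\Delta/c_R}\}$.*

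### 5.2 A UNIFORM BALL

Let tasks be uniform on the unit ball, with $g=s-t$ for some $s\in[0,1)$.

**Proposition 3 (Ball).** *If $s^2(1+\chi^2)\le1$, all four constants coincide. Otherwise*
$$\Lambda_{\rm side}=\Lambda_{\rm front}=\frac{\sqrt{1+\chi^2}}{s+\chi\sqrt{1-s^2}}>1 .$$

For large $d$, the transition is at one standard deviation of $t$. Every overlap-gated policy is then strictly suboptimal once the machine's share falls below about 16%.

## 6 CONCLUSION

Frontier auditing is optimal up to a dimension-free factor when the machine and the humans both hold broad regions of the task space. When the machine is a narrow specialist, the best audits can lie on tasks that it should never perform.

The exact constants are asymptotic. They assume i.i.d. tasks with convex support and independent Gaussian noise, and DESIGN-AUDIT may need a horizon exponential in $d$, or longer, to approach them. We have not determined the best additive terms in Theorem 4.

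---

Appendix A treats the overlap gate, Appendix B proves the regret characterization, and Appendix C proves the price bounds.

## A THE OVERLAP GATE

### A.1 PROOF OF PROPOSITION 1

Suppose all intervals cover, and let $g'$ be the true advantage. An audited machine route has $g'(z_t)\le2s_{0,t}$. An audited human route has
$$\max_{j\ge1}\mu_j'\le L_{h_t,t}+2s_{h_t,t}\le U_{0,t}+2s_{h_t,t}\le\mu_0'+2s_{0,t}+2s_{h_t,t},$$
as in Lemma 5 of Anonymous (2026). On every audited round, therefore,
$$g'(z_t)\le4\beta_T\|x_t\|_{V_{i,t}^{-1}}\quad\text{for some handler $i$ assessed on that round.}\tag{3}$$

By the elliptical potential lemma (Abbasi-Yadkori et al., 2011), the sum of $\|x_t\|^2_{V_{i,t}^{-1}}$ over the assessments of $i$ is $O(\log T)$. For large $T$, $g>\epsilon$ implies $g'>\epsilon/2$ throughout $\Theta_T$. Hence there are $O(\log^2T/\epsilon^2)$ audits on $\{g>\epsilon\}$. Coverage failure adds at most one in expectation. ∎

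### A.2 PROOF OF THEOREM 2

Put $\delta=w-\theta_1$, so that the human advantage is $z^k(z-\delta)$.

*Upper bound.* Route the first $n=\lceil\sqrt T\rceil$ tasks to the human and audit them. Then route greedily using the least-squares estimate $\hat\delta$. Errors occur only for $z$ between $\delta$ and $\hat\delta$, so each later round loses at most $(\hat\delta-\delta)^2$ in expectation over its task. Outside an event of exponentially small probability, $\sum_{t\le n}x_t^2\ge n/(4k+2)$, and $\hat\delta$ is conditionally unbiased with variance $O(1/n)$. The regret is $O(n+T/n)$.

*Lower bound.* We may enlarge $\beta_T$ so that $\beta_T\ge\max\{1,\sigma\}$. Let $\zeta=T^{-1/(3k+4)}$, and let $\mathbb E_0$ refer to $w=\theta_1=0$. If $\mathbb E_0\sum_tq_t>\zeta^{-2k-2}$, the audit fees already give the claim. Suppose otherwise.

Under coverage, (3) shows that an audit with $z_t>\zeta$ adds $x_t^2\le1$ to a design whose current value is at most $16\beta_T^2/\zeta^2$. There are two designs, and coverage failure contributes at most $1$. Hence
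$$\mathbb E_0\sum_tq_tx_t^2\le\zeta^{2k}\zeta^{-2k-2}+2\big(16\beta_T^2\zeta^{-2}+1\big)+1\le36\beta_T^2\zeta^{-2}.$$

Compare with $\theta_1=0$ and $w=\delta:=\sigma\zeta/(6\beta_T)$. The relative entropy between the two laws of the history is $\frac{\delta^2}{2\sigma^2}\mathbb E_0\sum_tq_tx_t^2\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$.

For $z\in[\delta/3,2\delta/3]$ the two instances have different optimal handlers, and an error costs at least $(\delta/3)^{k+1}$ in either. Since $z_t$ is independent of the past, the two regrets sum to at least $\frac T2(\delta/3)^{k+2}$. Finally, $T\zeta^{k+2}=T^{(2k+2)/(3k+4)}$. ∎

## B PROOFS OF THE REGRET CHARACTERIZATION

### B.1 FRONTIER AND DESIGN TOOLS

Let $\ell(\vartheta',\hat\vartheta)$ be the expected one-round loss under $\vartheta'$ of routing greedily under $\hat\vartheta$. Write $e=\hat\vartheta-\vartheta'=(e_0,e_H)$ for the machine and human errors.

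**Lemma 1 (Frontier expansion).** *As $s\downarrow0$, $\frac1{2s}\mathbb E[xx^\top\mathbf 1\{|g|\le s\}]\to\Gamma$. As $\vartheta',\hat\vartheta\to\vartheta$,*
$$\ell(\vartheta',\hat\vartheta)=\tfrac12e_0^\top\Gamma e_0+o(\|e_0\|^2)+O(\|e_H\|\,\|e\|).$$

*Proof.* Fix $f=\mu_j-\mu_i$ with $i\ne j$. By Assumption 1(2), finitely many open boxes cover $K\cap\{f=0\}$ with the following properties. In each box one partial derivative, say $\partial_mf$, is bounded away from zero, and $f$ has strictly opposite signs on the two closed faces normal to that coordinate. On the rest of $K$, $|f|$ is bounded away from zero. These properties persist for nearby parameters. Integrating along the chosen coordinate gives
$$\mathbb P(|\mu_j'-\mu_i'|\le s)=O(s),\quad\text{uniformly for $\vartheta'$ near }\vartheta.\tag{4}$$

First suppose $e_H=0$. Almost surely, the loss is $|g'|$ where $g'$ and $g'-x^\top e_0$ have opposite signs, and zero elsewhere. Split the integral according to the best human $j$, put $f=\mu_j-\mu_0$, and localize to one box by a partition of unity.

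Let $y$ denote the other $m-1$ coordinates, and let $z(y)$ be the zero of $f$ on the corresponding line. On that line, the zeros of $f'$ and $f'-x^\top e_0$ tend to $z(y)$ and are $|x^\top e_0|/|\partial_mf|+o(\|e_0\|)$ apart. The integral of $|f'|$ between them is
$$\frac{(x^\top e_0)^2}{2|\partial_mf|}+o(\|e_0\|^2),$$
uniformly in $y$, with $x$ and $\partial_mf$ evaluated at $z(y)$.

The remaining weight is $p(z)\mathbf 1\{z\in K,\ j\text{ is the best human under }\vartheta'\}$. It is bounded, and by Assumption 1(3) it is continuous at $(z(y),\vartheta)$ for almost every $y$. Dominated convergence and the identity $dy/|\partial_mf|=d\mathcal H^{m-1}/\|\nabla f\|$ give the expansion. The first claim follows in the same way, because $\{|f|\le s\}$ meets the line in an interval of length $2s/|\partial_mf|+o(s)$.

For general $e_H$, compare the greedy rules of $\hat\vartheta$ and $\vartheta'+(e_0,0)$. By (4) they disagree with probability $O(\|e_H\|)$, and each loses $O(\|e\|)$ on any task. ∎

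**Lemma 2 (Trace bounds).** *We have $\Psi_{\rm any}\ge\sqrt{c_R\gamma}$. If $A$ is feasible for $\kappa_{\rm front}$ and $Q$ is an orthogonal projector of rank $k$, then $\operatorname{tr}(QAG)\le\sqrt{kc_R\gamma}$.*

*Proof.* Let $\mathbf e_1$ be the intercept direction, so that $\|G\mathbf e_1\|^2=\gamma$. The matrix $A=\sqrt{c_R/\gamma}\,G\mathbf e_1\mathbf e_1^\top$ is feasible for $\kappa_{\rm any}$ and has $\operatorname{tr}(AG)=\sqrt{c_R\gamma}$. For the second claim, feasibility on $F$ gives $\|AG\|_{\rm Frob}^2=\operatorname{tr}(A\Gamma A^\top)\le c_R\gamma$. Apply Cauchy–Schwarz. ∎

In particular, $0<\Psi_\star<\infty$ for every class.

**Lemma 3 (Design duality).** *For continuous $\kappa:K\to[c_R,\infty)$, $\inf_\omega J(\omega)\le\sqrt2\,\sigma\,\Psi(\kappa)$.*

*Proof.* Write $\Psi=\Psi(\kappa)\in(0,\infty)$. Let $\mathcal C$ be the convex hull of the matrices $x(z)v^\top/\sqrt{\kappa(z)}$ with $z\in K$ and $\|v\|=1$. It is compact and symmetric. Under the pairing $\operatorname{tr}(AB)$, its polar is the feasible set in (1). The bipolar theorem gives $G/\Psi\in\mathcal C$, so
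$$G=\Psi\sum_i\alpha_i\,x_iv_i^\top/\sqrt{\kappa_i}$$
for finitely many convex weights $\alpha_i$.

Let $X$ have columns $\sqrt{\alpha_i/\kappa_i}\,x_i$ and let $U$ have columns $\sqrt{\alpha_i}\,v_i$. Then $G=\Psi XU^\top$ and $\|U\|_{\rm Frob}=1$. The measure $\omega^*$ with masses $\alpha_i/\kappa_i$ has cost $1$ and $M(\omega^*)=XX^\top$.

For $a>0$, any positive definite $M\succeq aXX^\top$ satisfies $X^\top M^{-1}X\preceq I/a$. Hence $\operatorname{tr}(\Gamma M^{-1})\le\Psi^2/a$. Adding an arbitrarily small spanning design to $a\omega^*$ gives $\inf J\le\sigma^2\Psi^2/(2a)+a$. Take $a=\sigma\Psi/\sqrt2$. ∎

### B.2 PROOF OF THEOREM 1

Fix $A$ feasible for $\kappa_\star$ with $\psi=\operatorname{tr}(AG)>0$. Fix $R,\epsilon>0$ and put $\delta=RT^{-1/4}$. Draw $u/\delta$ from a fixed smooth density supported in the unit ball, with finite Fisher information matrix $\mathcal I$. Let $\vartheta'=\vartheta+(u,0)$, which lies in $\Theta_T$ for large $T$. It suffices to bound the Bayes regret. Put $L=\max_K\|x\|$ and $B=\{|g|\le L\delta\}$.

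*Loss near the frontier.* Let $\bar u_t$ be the posterior mean of $u$ before round $t$. Utilities are affine in $u$, and $z_t$ is independent of $u$ and the past. Greedy routing under $\vartheta+(\bar u_t,0)$ therefore minimizes the posterior expected loss on every task. This rule makes no error outside $B$. By Lemma 1, the policy's expected routing loss on the event $z_t\in B$ is at least
$$\tfrac12\mathbb E\|G(\bar u_t-u)\|^2-o(\delta^2),\quad\text{uniformly in }t.\tag{5}$$

*Information.* Let $f_\delta$ be the density of $u$. The $u$-gradient of the joint log-density of $u$ and the history before round $t$ is
$$S_t=\nabla\log f_\delta(u)+\sigma^{-2}\sum_{s<t}q_sx_s\xi_s .$$
Integration by parts in $u$ gives $\mathbb E[S_t(\bar u_t-u)^\top]=I$, and hence $\psi=\mathbb E\langle G(\bar u_t-u),AS_t\rangle$. Given $u$, the sum in $S_t$ is a martingale. Thus $\sigma^2\mathbb E\|AS_t\|^2\le Y+Y_0$, where
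$$Y=\mathbb E\sum_{s\le T}q_s\|Ax_s\|^2,\qquad Y_0=\sigma^2\operatorname{tr}(A\mathcal IA^\top)\sqrt T/R^2 .$$
Cauchy–Schwarz yields
$$\mathbb E\|G(\bar u_t-u)\|^2\ge\sigma^2\psi^2/(Y+Y_0).\tag{6}$$

*Expenditure.* The rest of the regret consists of audit fees and routing loss outside $B$. Its expectation is at least $Y/(1+\epsilon)-o(\sqrt T)$, as we check for each class.

- For *any*, each audit costs $c_R\ge\|Ax_t\|^2$.
- For *route*, each audited round contributes at least $c_R+[g(z_t)]_+-L\delta$. For large $T$ this is at least $\|Ax_t\|^2/(1+\epsilon)$.
- For *side* and *front*, compactness gives $\epsilon_1>0$ such that $\|Ax\|^2\le(1+\epsilon)c_R$ on $\{g\le\epsilon_1\}$ and $\{|g|\le\epsilon_1\}$, respectively. All other audits contribute $o(\sqrt T)$ to $Y$.

Combining this with (5), (6) and the AM–GM inequality, the Bayes regret is at least
$$\frac{T\sigma^2\psi^2}{2(Y+Y_0)}+\frac{Y+Y_0}{1+\epsilon}-Y_0-o(\sqrt T)\ \ge\ \sigma\psi\sqrt{\frac{2T}{1+\epsilon}}-Y_0-o(\sqrt T).$$
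Divide by $\sqrt T$ and let $T\to\infty$. Then let $R\to\infty$ and $\epsilon\to0$, and take the supremum over $A$. ∎

### B.3 PROOF OF THEOREM 3

All estimates are uniform over $\Theta_T$. Since $K$ is convex and $p$ is bounded below, a ball of radius $r\le1$ centered in $K$ has probability $\Omega(r^m)$. The following statements hold together with probability $1-O(1/T)$.

**(a)** $\|\tilde\vartheta-\vartheta\|\le T^{-1/6}$. By Hoeffding's inequality each pilot design has least eigenvalue $\Omega(n)$, so the Gaussian estimation errors are $O(\sqrt{\log T/n})$.

**(b)** $\tilde\Gamma=\Gamma+o(1)$. By (a), $|\tilde g-g|=o(s_T)$ on $K$. In the semidefinite order, $\tilde\Gamma$ therefore lies between the corresponding sums over two deterministic bands $\{|g|\le(1\pm o(1))s_T\}$. Both converge to $\Gamma$ by Lemma 1 and Hoeffding's inequality, since $ns_T^2\ge T^{1/5}$.

**(c)** $\tilde J(\omega)\le\sqrt2\sigma\Psi(\kappa)+o(1)$. A union bound over a net shows that every point of $K$ is within $1/\log T$ of some $z_i$ with $i\le n$. Take any fixed design with finite $J$ and move its atoms to the nearest such points. By (a), (b) and continuity, its $\tilde J$-value tends to its original $J$-value. Now apply Lemma 3.

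**(d)** The list is exhausted in step 3. Indeed $c_R\sum_i\omega_i\le\tilde J(\omega)=O(1)$, so the list has length $O(\sqrt T)$. While it is nonempty, each of the $N$ rounds removes an entry with conditional probability $\Omega((\log T)^{-m})$.

**(e)** Each human's design in step 4 has least eigenvalue $\Omega(N)$. By Assumption 1(1) and (a), that human receives every task in some fixed ball.

The failure event contributes $O(1)$ and the pilot contributes $O(T^{2/5})$. By Lemma 1 and (a), routing in steps 3 and 4 contributes $O(NT^{-1/3})=o(\sqrt T)$. Rounding adds at most $n=o(\sqrt T)$ audits. By uniform continuity, the audit charges in step 3 are at most
$$\sqrt T\Big(\sum_i\omega_i\phi(\tilde g(z_i))+\varepsilon\max_K\kappa+o(1)\Big).\tag{7}$$

The design matrix $V$ of step 3 satisfies, for some constant $a>0$ and large $T$,
$$V\succeq\sqrt T\Big(M(\omega)+\frac\varepsilon n\sum_{i\le n}x_ix_i^\top-o(1)I\Big)\succeq\sqrt T\,\big(M(\omega)+aI\big).$$
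Condition on the pilot and on the tasks of steps 3 and 4. These determine events (a)–(e) and all actions in those steps. The final errors are then centered Gaussian, with $e_0\sim\mathcal N(0,\sigma^2V^{-1})$. Thus $\mathbb E\|e_0\|^2=O(T^{-1/2})$ and $\mathbb E\|e_H\|^2=O(T^{-3/4})$, and $\|e\|\le T^{-1/5}$ except with probability $O(1/T)$.

By Lemma 1 and (b), the conditional expected loss in step 5 is at most
$$\frac{T\sigma^2}2\operatorname{tr}(\Gamma V^{-1})+o(\sqrt T)\le\sqrt T\Big(\frac{\sigma^2}2\operatorname{tr}\big(\tilde\Gamma M(\omega)^{-1}\big)+o(1)\Big).$$
Add (7) and use (c). ∎

### B.4 PROOF OF COROLLARY 1

Theorem 1 gives the lower bounds. For *any*, apply Theorem 3 with $\phi\equiv c_R$ and let $\varepsilon\to0$.

For *route*, take $\phi(s)=c_R+[s]_+$ and send the audited tasks of step 3 to the machine. Each then loses at most $[g(z_t)]_++o(1)$. Nothing else changes, since human feedback from step 3 is unused. Again let $\varepsilon\to0$.

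For *side*, take $\phi_k(s)=c_R+k[s]_+$ and $\varepsilon=1/(k\max_K\phi_k\circ g)$. Since $\phi_k\circ g\le\kappa_{\rm side}$, the expectation in Theorem 3 is at most $(\sqrt2\sigma\Psi_{\rm side}+2/k)\sqrt T$ for all $T$ beyond some $T_k$. Let $k=k(T)\to\infty$ slowly enough that $T\ge T_k$; this choice may depend on the instance. The same bound limits the expected number of audits on $\{g>\epsilon\}$ to $O(\sqrt T/(k\epsilon))$, so the policy belongs to the class. For *front*, use $\phi_k(s)=c_R+k|s|$.

The ordering follows from $\kappa_{\rm any}\le\kappa_{\rm route}\le\kappa_{\rm side}\le\kappa_{\rm front}$. ∎

## C PROOFS OF THE PRICE BOUNDS

By Corollary 1, $\Lambda_\star=\Psi_\star/\Psi_{\rm any}$. In this appendix we divide every price function by $c_R$, which preserves these ratios. Lemma 2 then reads $\Psi_{\rm any}\ge\sqrt\gamma$ and $\operatorname{tr}(QAG)\le\sqrt{k\gamma}$.

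### C.1 PROOF OF THEOREM 4

Lemma 2 with $Q=I$ gives $\Lambda_{\rm front}\le\sqrt d$. The bound on $\Lambda_{\rm route}$ follows from $\kappa_{\rm route}\le(1+\Delta_H/c_R)\kappa_{\rm any}$.

Now let $\|Ax\|\le1$ on $F$. Shrinking a copy of $K$ toward its center keeps it inside the original copy. So there are $v_M,v_H\in K$ with $g\le0$ on $\rho K+(1-\rho)v_M$ and $g\ge0$ on $\rho K+(1-\rho)v_H$. Let $Q$ be the orthogonal projector onto the span of $Ax(v_M)$ and $Ax(v_H)$.

For any $z\in K$, the intermediate value theorem gives $v\in[v_M,v_H]$ with $z^\circ=\rho z+(1-\rho)v\in F$. Since $x(\cdot)$ is affine and $(I-Q)Ax(v)=0$,
$$\|\rho(I-Q)Ax(z)\|=\|(I-Q)Ax(z^\circ)\|\le1 .$$
Thus $\rho(I-Q)A$ is feasible for $\kappa_{\rm any}$, and
$$\operatorname{tr}(AG)=\operatorname{tr}((I-Q)AG)+\operatorname{tr}(QAG)\le\frac{\Psi_{\rm any}}\rho+\sqrt{2\gamma}\le\Big(\frac1\rho+\sqrt2\Big)\Psi_{\rm any}.$$

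For $\Lambda_{\rm side}$, choose $v_M$ for the ratio $\rho_M$ and take $z^\circ=\rho_Mz+(1-\rho_M)v_M\in\{g\le0\}$. The same argument applies with $Q$ the projector onto $Ax(v_M)$, which has rank at most one. ∎

### C.2 PROOF OF THEOREM 5

Here $g(z)=a^\top x(z)$ for some vector $a$. It follows that $\rho_M=\Delta_M/(\Delta_M+\Delta_H)$ and $\rho_H=1-\rho_M$, so $\rho\le\frac12$. Since $g$ vanishes on $F$, we also have $Ga=0$.

Let $\|Ax\|\le1$ on $F$. It suffices to find a vector $v$ with
$$\|Ax(z)-g(z)v\|\le1/\rho\quad\text{for all }z\in K.\tag{8}$$
Then $\rho(A-va^\top)$ is feasible for $\kappa_{\rm any}$ and has objective value $\rho\operatorname{tr}(AG)$.

Each constraint in (8) defines a closed set of $v$, which is compact if $g(z)\ne0$. So it is enough to satisfy finitely many constraints. By the minimax theorem, this reduces to showing that every finitely supported probability measure $\alpha$ on $K$ satisfies
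$$\inf_v\sum_z\alpha_z\|Ax(z)-g(z)v\|^2\le\rho^{-2}.\tag{9}$$
Points of $F$ contribute at most their mass, whatever $v$ is.

For $z\notin F$, put $y_z=Ax(z)/g(z)$ and $r_z=1/|g(z)|$. If $z$ and $\bar z$ lie on opposite sides, then $(r_zz+r_{\bar z}\bar z)/(r_z+r_{\bar z})\in F$. Therefore
$$\|y_z-y_{\bar z}\|\le r_z+r_{\bar z}.\tag{10}$$

For each side $i\in\{1,2\}$ with positive mass, let $E_i$ average over that side with weights proportional to $\alpha_zg(z)^2$. Put $R_i^2=E_ir^2$. The side contributes to (9) its $\alpha$-mass times $E_i\|y-v\|^2/R_i^2$.

If neither side has mass, (9) holds. Otherwise label them so that $R_1\le R_2$ or side 2 has no mass, and choose $v=E_1y$. Let $z^*$ maximize $|g|$ over side 2 of $K$. Every $z$ on side 1 has $r_z+r_{z^*}\le r_z/\rho$. The mean minimizes the mean squared distance, so (10) gives
$$E_1\|y-v\|^2\le E_1\|y-y_{z^*}\|^2\le R_1^2/\rho^2 .$$
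If side 2 has mass, then Jensen's inequality, (10) and Minkowski's inequality give
$$E_2\|y-v\|^2\le E_2E_1\|y_{\bar z}-y_z\|^2\le(R_1+R_2)^2\le4R_2^2\le R_2^2/\rho^2 .$$
This proves (9). ∎

### C.3 PROOFS FOR THE TWO WORKLOADS

In both workloads, $F$ is a $(d-2)$-dimensional disc with constant weight $p/\|\nabla g\|$. Its radius is $r=\rho_M$ for the cone and $r=\sqrt{1-s^2}$ for the ball. Let $x_c$ be the context of its center, let $\hat x_c=x_c/\|x_c\|$, and let $P$ project onto the $y$-coordinates. Each of these coordinates has variance $r^2/d$ on the disc, so
$$G=\sqrt\gamma\,\big(x_c\hat x_c^\top+rP/\sqrt d\big).$$

Given $A$, let $u^2$ be the average of $\|A\mathbf e_i\|^2$ over the $y$-directions. Then $\operatorname{tr}(AG)\le\sqrt\gamma(\|Ax_c\|+r\chi u)$.

Suppose $\|Ax\|\le1$ on a disc parallel to $F$ with center $z_0$ and radius $r_0$. Averaging over the points $z_0\pm r_0\mathbf e_i$ gives $\|Ax(z_0)\|^2+r_0^2u^2\le1$. Feasibility on $F$ therefore implies $u\le1/r$ and
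$$\operatorname{tr}(AG)\le\sqrt\gamma f(u),\qquad f(u)=\sqrt{1-r^2u^2}+r\chi u .$$
Both bodies contain a parallel disc of radius one, so feasibility on $K$ also implies $u\le1$.

Conversely, for $0\le u\le1/r$, set $Ax=\sqrt{1-r^2u^2}\,\hat x_c+uPx$. This is linear in $x$ because of the intercept. It attains $\sqrt\gamma f(u)$ and is feasible on $\{g\le0\}$, where $\|y\|\le r$. Hence
$$\Psi_{\rm side}=\Psi_{\rm front}=\sqrt{\gamma(1+\chi^2)},\qquad \Psi_{\rm any}\le\sqrt\gamma\max_{0\le u\le1}f(u).\tag{11}$$

*Proof of Proposition 2.* By (11), $\Psi_{\rm any}\le\sqrt\gamma(1+\rho_M\chi)$, which gives the first bound.

For the second, let $u=\min\{1/\rho_M,\sqrt{1+\Delta_H/c_R}\}$. The inequality $u^2t^2\le1+[g]_+/c_R$ holds for $t\le\rho_M$ and at $t=1$. It holds in between because there its left side is convex and its right side is affine. So $A=uP$ is feasible for $\kappa_{\rm route}$, and $\Psi_{\rm route}\ge\sqrt\gamma\,\rho_M\chi u$. ∎

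*Proof of Corollary 2.* The upper bounds follow from Theorems 4 and 5 and the ordering in Corollary 1. The lower bounds use Proposition 2.

1. Let $d\to\infty$. If $\Delta_M>\Delta_H$, build the cone with the two values exchanged and negate $g$, which leaves $\Lambda_{\rm front}$ unchanged.
2. Let $\rho_M\to0$ and use $1+\chi^2\ge d-3$.
3. For $d\ge5$, take $\Delta_H=\Delta$ and $\rho_M=\max\{r,1/\chi\}$. This gives $\Lambda_{\rm route}\ge\frac12\min\{\chi,1/r,\sqrt{1+\Delta/c_R}\}$. For $d\le4$, use $\Lambda_{\rm route}\ge1$. ∎

*Proof of Proposition 3.* For $0\le u<1$, put
$$\varphi(t)=\sqrt{1-u^2+u^2t^2},\qquad l(t)=\frac{1-u^2+u^2st}{\varphi(s)}.$$
Cauchy–Schwarz gives $|l|\le\varphi$. Since $\|y\|^2\le1-t^2$, the map $Ax=l(t)\hat x_c+uPx$ is feasible on the whole ball. It attains $\sqrt\gamma f(u)$ because $l(s)=\sqrt{1-r^2u^2}$. The inequality in (11) is therefore an equality.

The strictly concave function $f$ peaks at $u=\chi/(r\sqrt{1+\chi^2})$, with value $\sqrt{1+\chi^2}$. This point lies in $[0,1]$ exactly when $s^2(1+\chi^2)\le1$. Otherwise the maximum over $[0,1]$ is $f(1)=s+r\chi<\sqrt{1+\chi^2}$. ∎
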